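\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A One-Potential Proof of the Competitive Bound for Cost-Reward En-route Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
En-route caching lets a node keep a content that passes through it, so that later requests travel fewer hops. Gharaibeh, Khreishah, Khalil, and Wu proposed the online Cost-Reward Caching (CRC) algorithm, which prices cache space exponentially with a base $\mu$. They showed that an offline algorithm saves at most $2\log(2\mu)$ times as much traffic, provided that contents are small, that rewards scale with size and duration, and that both algorithms are given the caching opportunities and rewards of the online run. We prove this bound by following a single quantity: the space that the offline algorithm has not yet spent on contents rejected by CRC, valued at CRC's current prices. The proof needs no auxiliary lemma, no monotonicity of prices, and no linear program. We also show that the original value of $\mu$ can overflow a cache. Squaring it restores feasibility under the original assumptions, with a ratio of $\mathcal{O}(\log n)$ on $n$ nodes when the durations and the range of the rewards are polynomial in $n$. A short proof of the matching lower bound is included.
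\end{abstract}

\section{Introduction}\label{sec:intro}
A cache on the route between a client and a server shortens every later request for the contents that it holds. If the cache also promises to keep each content for an agreed period, then space given away now cannot be recovered when a more popular content appears. The node must therefore decide, without seeing the future, which contents deserve the space.

Gharaibeh, Khreishah, Khalil, and Wu \cite{gkkw} address this problem with the Cost-Reward Caching (CRC) algorithm (see also \cite{gkkwj}; our statement numbers refer to the arXiv version of \cite{gkkw}). Their main result bounds the offline savings by $2\log(2\mu)$ times the savings of CRC, where $\mu$ is the base of the cost function. It assumes small contents and bounded reward densities, and it values both solutions with the rewards of the online run. Together with an $\Omega(\log n)$ lower bound, it is the basis of their claim of asymptotic optimality.

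Two styles of proof are standard for bounds of this kind. The work of Awerbuch, Azar, and Plotkin \cite{aap} introduces the exponential admission rule and analyzes it in three steps. First, an induction bounds the final costs by the online profit. Second, each rejected request is repriced at the final costs, using the fact that costs only grow, and the resulting sum is regrouped by resource. Third, the two bounds are combined. Lemmas 1--3 of \cite{gkkw} follow this plan, as does \cite{ls}. The primal-dual method in \cite{bn} instead sets up a linear program, maintains a feasible solution of its dual, and applies weak duality. Related threshold rules are studied in \cite{zcl} for the online knapsack problem and in \cite{sun} for knapsacks with departures.

We use a different tool, a potential that multiplies an online price by offline free space. The idea goes back to the work of Aspnes et al.\ \cite{aafpw} on congestion minimization. The closest argument that we know is that of Bienkowski et al.\ \cite{bienkowski}, who apply such a potential to one knapsack with signed items of unit profit. We adapt it to caching by making two choices. The price vanishes on an empty cache, so no additive constant appears. Offline space is spent only on contents that CRC rejects, so the two factors of the potential never change in the same step. The estimate for a single accepted content is still that of \cite{aap}. The rest of the analysis is replaced by the fact that the potential is nonnegative.

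Our contributions are the following:

{\bf(1)} We prove the main bound of \cite{gkkw}, for the same algorithm and with the same assumptions and constant, by one potential and two short computations (Theorem~\ref{thm:main}).
{\bf(2)} We show that the capacity guarantee of \cite{gkkw} is false for the value of $\mu$ chosen there, and we prove it for a larger value. Under the original assumptions, this changes the ratio only by a constant factor (Corollary~\ref{cor:opt}).
{\bf(3)} We carry the bound over to the actual hop savings in any network, provided that the copies of a content expire together and that the offline algorithm chooses among the caching opportunities seen by CRC (Proposition~\ref{prop:ext}).

Section~\ref{sec:settings} fixes the model, and Section~\ref{sec:alg} recalls CRC. The analysis is in Section~\ref{sec:perf} and its extension is in Section~\ref{sec:ext}. Section~\ref{sec:concl} concludes.

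\section{Settings and Definitions}\label{sec:settings}
This section restates the model of \cite{gkkw}, with one index for each caching decision. Throughout, $\log$ has base 2.

\subsection{Settings}
The network has $n$ nodes, and node $i$ has cache capacity $D_i$. It is a \emph{caching node} if $D_i>0$. Time is slotted. Each content $\beta_j$ has a source $S_j$, and its requests travel up a tree rooted at $S_j$ until they meet a copy.

When a request for $\beta_j$ reaches, in slot $t_0$, a caching node $i$ that does not hold $\beta_j$, the node receives an \emph{offer} $e$. The offer reveals the following values:

{\bf(1)} $r_e>0$: the size of the content.

{\bf(2)} $I_e=\{t_0,\ldots,t_0+T_e\}$: the \emph{window} during which the copy must be kept if the offer is accepted. Here $1\le T_e\le T$.

{\bf(3)} $\mathcal{E}_e$: the expected number of requests per slot that the copy would serve.

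{\bf(4)} $d_e$ and $b_e$: the numbers of hops from $i$ to the next upstream copy and to $S_j$, respectively. The source counts as a copy, so $1\le d_e\le b_e\le n$.

The \emph{reward} of the offer is
\[
v_e=|I_e|\,\mathcal{E}_e\,d_e,
\]
and $v(X)=\sum_{e\in X}v_e$ for a set $X$ of offers. There are finitely many offers, and they are decided one at a time in chronological order. A set of offers is \emph{feasible} if, for every node $i$ and slot $\tau$, its offers at $i$ whose windows contain $\tau$ have total size at most $D_i$.

\subsection{Definitions}
The \emph{traffic savings} of an algorithm are the total reward of the offers that it accepts. As in the lemmas of \cite{gkkw}, whole windows are counted. An online algorithm decides each offer before seeing the next one, whereas an offline algorithm knows the entire input. The \emph{competitive ratio} is the supremum, over all inputs, of the offline savings divided by the online savings.

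Offers and rewards depend on earlier decisions. Following Lemmas 2 and 3 of \cite{gkkw}, we let the offline algorithm choose a feasible set $A^*$ among the offers of the online run, and we bound $v(A^*)$. We say that the \emph{rewards agree} if the offline algorithm earns these same rewards in its own run, so that $v(A^*)$ equals its savings. This is the situation in which \cite{gkkw} claims optimality. Its Corollaries 1 and 2 name two cases: a single caching node on each path, and a common decision along each path.

\section{Algorithm}\label{sec:alg}
Fix a base $\mu>1$. The \emph{relative load} $\lambda_i(\tau)$ is the fraction of $D_i$ that the offers accepted so far occupy in slot $\tau$. The \emph{price} of a unit of space at a caching node $i$ in slot $\tau$ is
\[
p_i(\tau)=\mu^{\lambda_i(\tau)}-1\ \ge\ 0 .
\]
Thus $D_i\,p_i(\tau)$ is the cost function of \cite{gkkw}. Loads and prices always denote current values, and all of them start at zero. CRC accepts an offer exactly when its reward pays for the space that it needs, as shown in Algorithm~\ref{alg:crc}.

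\begin{algorithm}
\caption{Cost-Reward Caching \cite{gkkw}}
\label{alg:crc}
\begin{algorithmic}
\STATE Offer $e$ is made at node $i$
\STATE $c_e\leftarrow r_e\sum_{\tau\in I_e}p_i(\tau)$
\IF{$v_e\ge c_e$}
\STATE Accept $e$, and add $r_e/D_i$ to $\lambda_i(\tau)$ for all $\tau\in I_e$
\ELSE
\STATE Reject $e$
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:perf}
We treat the lower bound first, then the capacity constraints, and then the upper bound. The three proofs are independent of one another.

The lower bound uses the network of \cite{gkkw}. We stop the input at a random phase, a standard device that \cite{zcl} uses for the knapsack problem.

\begin{proposition}\label{prop:lower}
For every $n\ge3$ there is an $n$-node network on which every online algorithm that respects the capacities, even a randomized one, has competitive ratio at least $\ln(n-1)$.
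\end{proposition}

\begin{IEEEproof}
Join a source and $N=n-2$ clients to a single caching node of integer capacity $D$. In slot 0, present phases $k=1,\ldots,N$ in order. Phase $k$ offers $D$ new contents with $r_e=T_e=1$, each wanted by $k$ clients at $n$ requests per slot. In units of $2nD$, a cache filled from phase $k$ saves $k$.

Stop after a random phase $M$, where $\Pr[M\ge k]=1/k$ for $1\le k\le N$. Let $x_k$ be the expected fraction of the cache that the online algorithm gives to phase $k$ if that phase is reached. These are also its fractions on the full input, so $\sum_k x_k\le1$. Its expected savings are therefore $\sum_k kx_k\Pr[M\ge k]\le1$. The offline algorithm caches phase $M$, and its expected savings are $\sum_{k=1}^{N}1/k\ge\ln(n-1)$.
\end{IEEEproof}

The remaining results use the two assumptions of \cite{gkkw}. For every offer $e$, made at a node $i$,
\begin{equation}\label{A1}
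1\le\frac{\mathcal{E}_e\,b_e}{n\,r_e\,T_e}\le F
\end{equation}
and
\begin{equation}\label{A2}
r_e\le\frac{D_i}{\log\mu}.
\end{equation}
The inputs in Proposition~\ref{prop:lower} satisfy them with $T=1$, $F=n$, and $D$ large enough.

Since $b_e/n\le d_e\le b_e$, assumption \eqref{A1} gives
\begin{equation}\label{eq:reward}
r_e|I_e|\ \le\ v_e\ \le\ nT(T+1)F\,r_e .
\end{equation}
Since $2^x-1\le x$ on $[0,1]$, assumption \eqref{A2} gives
\begin{equation}\label{eq:step}
D_i\bigl(\mu^{r_e/D_i}-1\bigr)\le K r_e
\end{equation}
with $K=\log\mu$. We write
\[
\mu_0=2(nTF+1),\qquad \mu_1=2\bigl(nT(T+1)F+1\bigr).
\]
The base chosen in \cite{gkkw} is $\mu_0$. The next proof is the capacity argument of \cite{aap}.

\begin{proposition}\label{prop:cap}
CRC respects the capacities if every offer satisfies $(1+v_e/r_e)\,\mu^{r_e/D_i}\le\mu$. In particular, it does so under \eqref{A1} and \eqref{A2} when $\mu\ge\mu_1$.
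\end{proposition}

\begin{IEEEproof}
If $e$ is accepted and $\tau\in I_e$, then $r_ep_i(\tau)\le c_e\le v_e$, that is, $\mu^{\lambda_i(\tau)}\le1+v_e/r_e$. Acceptance multiplies the left side by $\mu^{r_e/D_i}$, so afterwards $\mu^{\lambda_i(\tau)}\le\mu$ and $\lambda_i(\tau)\le1$. In the special case, the two factors in the hypothesis are at most $\mu/2$ and $2$.
\end{IEEEproof}

\emph{The base $\mu_0$ is too small.} Proposition 2 of \cite{gkkw} asserts feasibility for $\mu=\mu_0$. Its proof compares the cost of one slot with the reward of one slot, whereas CRC sums both over the window, and the statement fails. Take three nodes of capacity 10, one of them a source adjacent to the other two. Let all offers have $r_e=3$, $T_e=1$, and $\mathcal{E}_e=9$, so that $v_e=18$. Both assumptions hold with $T=F=1$ and $\mu=\mu_0=8$. Three contents offered to one node in slot 0 cost at most $6(8^{0.6}-1)<15$ each. A fourth, offered in slot 1, costs $3(8^{0.9}-1)<17$. All four are accepted, and the node holds 12 units in slot 1.

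We now come to the main result. It does not require CRC itself to be feasible, so it holds for every base. For $\mu=\mu_0$ it gives Lemma 3 of \cite{gkkw}.

\begin{theorem}\label{thm:main}
Let $A$ be the set of offers accepted by CRC, and let $A^*$ be any feasible set of offers from the same run. If every offer satisfies $r_e|I_e|\le v_e$ and \eqref{eq:step}, then
\[
v(A\cup A^*)\le(1+2K)\,v(A).
\]
In particular, under \eqref{A1} and \eqref{A2},
\[
v(A^*)\le(1+2\log\mu)\,v(A)\le2\log(2\mu)\,v(A).
\]
\end{theorem}

\begin{IEEEproof}
Alongside CRC, store each offer of $A^*\setminus A$, when it arrives, in a second set of caches with the same capacities. Let $s_i(\tau)$ be the space still free there at node $i$ in slot $\tau$. As $A^*$ is feasible, $0\le s_i(\tau)\le D_i$. Value this space at CRC's prices:
\[
\Phi=\sum_{i,\tau}s_i(\tau)\,p_i(\tau).
\]
Then $\Phi$ starts at zero and is never negative. An offer $e$ at node $i$ changes it in only two cases.

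If $e\in A^*\setminus A$, the prices stay fixed and $s_i$ drops by $r_e$ on $I_e$. So $\Phi$ falls by exactly $c_e$, which exceeds $v_e$ because CRC rejected $e$.

If $e\in A$, the free space stays fixed, and by \eqref{eq:step} $\Phi$ rises by
\begin{align*}
\sum_{\tau\in I_e}s_i(\tau)\,\mu^{\lambda_i(\tau)}\bigl(\mu^{r_e/D_i}-1\bigr)
&\le Kr_e\sum_{\tau\in I_e}\mu^{\lambda_i(\tau)}\\
&=K\bigl(c_e+r_e|I_e|\bigr)\\
&\le2Kv_e .
\end{align*}

The total fall cannot exceed the total rise. Hence $v(A^*\setminus A)\le2K\,v(A)$, which is the claim.
\end{IEEEproof}

Asymptotic optimality follows once the base is corrected. The first choice below keeps the form of the constant in \cite{gkkw}. The second keeps the assumptions of \cite{gkkw} unchanged.

\begin{corollary}\label{cor:opt}
Assume \eqref{A1}. In each of the following cases, CRC respects the capacities, and $v(A^*)\le R\,v(A)$ for every feasible set $A^*$ of its offers:

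{\bf(a)} $\mu=\mu_1$, all $r_e\le D_i/\log\mu_1$, and $R=1+2\log\mu_1$.

{\bf(b)} $\mu=\mu_0^2$, all $r_e\le D_i/\log\mu_0$, and $R=1+6\log\mu_0$.

\noindent Hence, when the rewards agree and $T$ and $F$ are at most polynomial in $n$, CRC has competitive ratio $\mathcal{O}(\log n)$. For $F\ge n$ this order is optimal.
\end{corollary}

\begin{IEEEproof}
Case (a) is Proposition~\ref{prop:cap} together with Theorem~\ref{thm:main}. In case (b), put $x=(r_e/D_i)\log\mu_0\in[0,1]$. By convexity,
\[
\mu^{r_e/D_i}=4^x\le1+3x\le4,
\]
so Theorem~\ref{thm:main} applies with $K=3\log\mu_0$. Proposition~\ref{prop:cap} applies because \eqref{eq:reward} and $T\le nTF$ give $1+v_e/r_e\le(nTF+1)^2=\mu/4$. In both cases $R=\mathcal{O}(\log(nTF))$. Optimality follows from Proposition~\ref{prop:lower}, whose network has a single caching node, so that the rewards agree there.
\end{IEEEproof}

\section{Extension to Rewards That Do Not Agree}\label{sec:ext}
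When a path has several caches, a copy may be worth more to the offline algorithm than it was to CRC. In this section, which is not needed for the results above, we show that Theorem~\ref{thm:main} covers this case too if the copies of a content expire together. The reason is that caching gains are submodular, a fact exploited in \cite{femto,iy}. Online maximization with diminishing returns under budgets is studied, in a continuous setting, in \cite{sef}.

Suppose that all windows for $\beta_j$ end in the same slot, which is the convention of Section III-B4 of \cite{gkkw}. Until then, node $u$ generates $W_u(j)$ expected requests per slot for $\beta_j$. As in \cite{gkkw}, for an offer $e$ of $\beta_j$ at node $i$, the value $\mathcal{E}_e$ is the sum of $W_u(j)$ over the nodes $u$ whose route reaches $i$ before meeting any copy accepted so far.

A \emph{hop} is a tuple $(j,u,\tau,\ell)$, where $\ell$ is a link on the route from $u$ to $S_j$. Its weight is $W_u(j)$. An offer $e$ of $\beta_j$ at node $i$ \emph{covers} this hop if $\tau\in I_e$ and the route visits $i$ before crossing $\ell$. Let $P(X)$ be the total weight of the hops covered by at least one offer in $X$. This is exactly the expected traffic that the copies in $X$ remove from the network.

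\begin{proposition}\label{prop:ext}
Suppose that the copies of each content expire together, as above, and that the hypotheses of Theorem~\ref{thm:main} hold. Then, in any network, every feasible set $A^*$ of offers from the run of CRC satisfies $P(A^*)\le(1+2K)\,P(A)$.
\end{proposition}

\begin{IEEEproof}
When an offer $e$ is decided at node $i$, every copy of the same content that CRC accepted earlier is present throughout $I_e$. Consider the hops covered by $e$ and by none of those copies. They are exactly the hops, during $I_e$, of the requests counted in $\mathcal{E}_e$ on the first $d_e$ links above $i$. Their total weight is $v_e$.

Summing over $A$ gives $P(A)=v(A)$. Moreover, a hop covered by $A^*$ but not by $A$ is counted in $v_e$ for some $e\in A^*\setminus A$. Thus $P(A^*)\le v(A\cup A^*)$, and Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

We make no claim about offline copies placed at nodes or times at which CRC received no offer.

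\section{Conclusion}\label{sec:concl}
The competitive bound for CRC follows from valuing the offline algorithm's free space at the online prices. Under the assumptions of \cite{gkkw}, each content that CRC accepts raises this value by at most $2\log\mu$ times its reward, and each content that only the offline algorithm accepts lowers it by more than its reward. The capacity constraints are a separate matter and require a larger base than the one originally proposed. Squaring that base is enough, and it preserves the logarithmic ratio.

\end{document}
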